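# Minimax Spline Fitting via Discretization Can Need Exponentially Many Points from Degree Five On

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for fitting a piecewise linear (PWL) function with $B$ free breakpoints to a continuous function prove optimality by solving the fitting problem on a finite sample. We study how large this sample has to be when the maximum difference is minimized. Our main result is an unconditional lower bound for splines of degree $d$ with $d-1$ continuous derivatives. For every $d\ge5$ and every $B\ge6$ divisible by three, there are a polynomial $f$ and a tolerance $\varepsilon>0$, both depending on $d$ and $B$, such that every sample with fewer than $2^{B/3-1}$ points underestimates the optimal error by at least $\varepsilon$. Thus, no refinement strategy extends these methods to such splines with a sample size polynomial in $B$ at all tolerances. In contrast, for PWL functions, $2B-1$ suitably placed points always give the exact optimal error, and this number cannot be reduced. The PWL argument also yields safe slope and intercept bounds for discrete data and for the minimax fitting of Lipschitz functions.

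*Key words:* free-knot spline; piecewise linear function; function fitting; discretization; lower bound; Helly number; global optimization

## 1. Introduction

Fitting a spline with free breakpoints to a continuous function is a non-convex problem with infinitely many constraints. Any spline gives an upper bound on the optimal error. A lower bound is obtained by keeping the constraints at finitely many points and solving this relaxation to global optimality.

Rebennack and Krasko (2020) solve the relaxation for continuous piecewise linear (PWL) functions by mixed-integer linear programming (MILP). They add points until the two bounds are within a given tolerance. Their convergence proof uses arbitrarily fine samples, while the number of binary variables grows with every point. Related methods are due to Rebennack and Kallrath (2015) and Kong and Maravelias (2020). Warwicker and Rebennack (2024) replace the MILP by the algorithm of Imai and Iri (1986). Duguet et al. (2026) use finite samples to obtain lower bounds for multivariate functions.

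The sampling principle does not depend on the segments being linear. This raises two questions. How small can the sample be made for PWL functions? Does a small sample still exist for splines of higher degree?

For a linear space of dimension $N$, some set of $N+1$ points gives the exact optimal error (Cheney 1966). A spline of degree $d$ with $B$ breakpoints, counting the two ends of the domain, has $d+2B-3$ parameters. If its error attains its maximal modulus with alternating signs at $d+2B-2$ points, then these points prove its optimality (Schumaker 1968, Nürnberger 1989). This condition is not necessary. Further optimality conditions are given by Sukhorukova and Ugon (2017) and, for PWL functions with one interior breakpoint, by Peiris et al. (2024). Coalescing knots and multiple best approximations are studied in the theory of $\gamma$-polynomials (Braess 1986). We are not aware of a published lower bound on the sample size which is superlinear in $B$.

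The contributions of this paper are the following:

- For splines of degree $d\ge5$ with $d-1$ continuous derivatives and $B\ge6$ divisible by three, we construct a function which requires at least $2^{B/3-1}$ sample points at all sufficiently small tolerances (Theorem 1). The bound holds for every placement of the points and uses no complexity assumption.
- For PWL functions, $2B-1$ points suffice for every continuous function and are necessary for every strictly convex one (Theorem 3).
- For PWL functions, bounds on slope and intercept are safe if they admit all secants of the data or of the Lipschitz function to be fit (Theorem 2). Rebennack and Krasko (2020) leave the choice of safe bounds as future work.

Sect. 2 defines the sample bound. Sect. 3 proves the exponential lower bound, and Sect. 4 treats PWL functions. We conclude with Sect. 5.

## 2. State-of-the-Art Lower Bounds via Discretization

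Let $f$ be continuous on $[\underline X,\overline X]$ with $\underline X<\overline X$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$, and write $x_+=\max\{x,0\}$.

**Definition 1.** For $d\ge1$ and $B\ge2$, the set $\mathcal S^d_B$ of *splines of degree $d$ with $B$ breakpoints* consists of the functions
$$s(x)=P(x)+\sum_{i=1}^{B-2}a_i(x-t_i)_+^d,\qquad P\in\mathcal P,\quad a_i,t_i\in\mathbb R.$$
After terms with equal $t_i$ are merged, the $t_i$ with $a_i\ne0$ are the *knots* of $s$. □

For $d=1$, these are the continuous PWL functions with at most $B-1$ segments.

**Definition 2.** A *sample* is a non-empty finite set $\mathcal I\subset[\underline X,\overline X]$. Let
$$e(\mathcal I)=\inf_{s\in\mathcal S^d_B}\ \max_{x\in\mathcal I}|s(x)-f(x)|,\qquad E=\inf_{s\in\mathcal S^d_B}\ \max_{x\in[\underline X,\overline X]}|s(x)-f(x)|.$$
The sample is *exact* if $e(\mathcal I)=E$. □

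We always have $e(\mathcal I)\le E$. Both values change by at most $\|f-\tilde f\|_\infty$ when $f$ is replaced by $\tilde f$. Rebennack and Krasko (2020) also require $\underline X,\overline X\in\mathcal I$, which adds at most two points.

A *discretization method* with tolerance $\varepsilon$ stops only when it has a sample $\mathcal I$ and a spline whose maximum difference to $f$ is less than $e(\mathcal I)+\varepsilon$. In particular, it cannot stop while $e(\mathcal I)\le E-\varepsilon$.

## 3. An Exponential Lower Bound for Degree Five and Higher

Throughout this section, $d\ge5$, $r\ge1$ and $B=3r+3$. Thus, $3r+1$ knots are available.

We use $r$ clusters of three knots, each of which encodes a binary decision (Sect. 3.1). The last knot bends a one-parameter family of polynomials so that each member is the largest at some point (Sect. 3.2). In a limit model, the decisions select $2^r$ different parameter values, and each of them has to be excluded by a constraint of its own (Sect. 3.3). We then return to splines (Sect. 3.4) and define $f$ (Sect. 3.5).

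### 3.1. Three Knots: A Binary Decision

Let $\psi_k(x)=(-1)^k\binom dk x^{d-k}$. For real weights $a_1,a_2,a_3$, real nodes $u_1,u_2,u_3$ and $h>0$,
$$\sum_{i=1}^3a_i(x-\tau-hu_i)^d=\sum_{k=0}^dh^k\mu_k\,\psi_k(x-\tau),\qquad \mu_k=\sum_{i=1}^3a_iu_i^k. \tag{1}$$
For a fixed $\beta\in\mathbb R$, define target moments and scaled deviations by
$$(\bar\mu_0,\dots,\bar\mu_4)=(3,\,0,\,-1,\,2\beta h,\,3),\qquad \bar\mu_k=0\ \ (k\ge5),\qquad \delta_k=h^{k-5}(\mu_k-\bar\mu_k). \tag{2}$$

We analyze these moments by the classical method of Prony and Sylvester. For $h=0$, the first five target moments correspond to the quartic $3(x^2-1)^2$, which is not a combination of three real fourth powers (see Reznick 2013). The next lemma shows that three knots can approach it in exactly two ways.

**Lemma 1.**

(a) *Let weights and nodes depend on a sequence $h\downarrow0$ along which $\delta_0,\dots,\delta_5$ converge, with $\delta_4\to y$ and $\delta_5\to z$. Then, for small $h$, the weights are non-zero and the nodes are distinct and bounded. Moreover, $\delta_k\to0$ for $k\ge6$, and*
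$$z\in\{-8,8\},\qquad y\ge\beta z. \tag{3}$$

(b) *For any $\delta_0^*,\dots,\delta_3^*\in\mathbb R$ and $z\in\{-8,8\}$, there are weights and nodes for all small $h>0$ such that $(\delta_0,\dots,\delta_5)\to(\delta_0^*,\dots,\delta_3^*,\beta z,z)$.*

*Proof.* (a) Let $L(g)=\sum_ia_ig(u_i)$ and $Q(u)=\prod_i(u-u_i)$. The matrix $H=(\mu_{i+j})_{i,j=0}^2$ satisfies
$$a_1a_2a_3\prod_{i<j}(u_i-u_j)^2=\det H\to-8 .$$
Hence the weights are non-zero and the nodes are distinct.

We have $L(u^jQ)=0$ for all $j\ge0$. For $j=0,1,2$, this is a linear system for the coefficients of $Q$ with matrix $H$ and right-hand side $-(\mu_3,\mu_4,\mu_5)^\top$. Thus, $Q$ converges and the nodes are bounded. The equations for $j\ge3$ then bound each $\mu_k$ recursively, so $\delta_k\to0$ for $k\ge6$.

Let $\nu_k=L\big((u-1)^k(u+1)^{4-k}\big)$ for $k=0,\dots,4$. Expanding and using (2) gives
$$\nu_2\to8,\qquad \nu_0,\nu_1,\nu_3=O(h),\qquad \nu_4=h(\delta_4-8\beta)+O(h^2). \tag{4}$$
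Write $Q=\sum_{k=0}^3q_k(u-1)^k(u+1)^{3-k}$. The equations $L((u+1)Q)=L((u-1)Q)=0$ read
$$q_0\nu_0+q_1\nu_1+q_2\nu_2+q_3\nu_3=0,\qquad q_0\nu_1+q_1\nu_2+q_2\nu_3+q_3\nu_4=0. \tag{5}$$
The $q_k$ are bounded, so $q_1,q_2=O(h)$. The limit of $Q$ is therefore $q_0^*(u+1)^3+q_3^*(u-1)^3$ with $q_0^*+q_3^*=1$, and all its roots are real. If $q_0^*q_3^*\ne0$, the equation $\big(\frac{u-1}{u+1}\big)^3=-q_0^*/q_3^*$ has non-real solutions. Hence $Q\to(u-1)^3$ or $Q\to(u+1)^3$.

Suppose $Q\to(u-1)^3$. Then $L(u^2Q)=0$ gives $z=\lim(3\mu_4-3\mu_3+\mu_2)=8$. Since $q_0\to0$ and $q_3\to1$, the second equation in (5) gives
$$q_1/h\to-(y-8\beta)/8.$$
The cubic $\sum_kq_kv^k$ has the three real roots $(u_i-1)/(u_i+1)$. Its derivative thus has real roots, i.e., $3q_1q_3\le q_2^2=O(h^2)$. This yields $y\ge8\beta$.

The other case follows by the reflection $u\mapsto-u$, which changes the signs of $\beta$ and of the $\delta_k$ with odd $k$.

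(b) By the same reflection, we may assume $z=8$. Prescribe $\mu_0,\dots,\mu_4$ through $\delta_k=\delta_k^*$ for $k\le3$ and $\delta_4=8\beta+\sqrt h$. These moments define a linear functional $L$ on the polynomials of degree at most four. It satisfies (4), so $\nu_4=h^{3/2}+O(h^2)$.

Set $q_0=0$, $q_3=1$ and solve (5) for $q_1$ and $q_2$. Both tend to zero, and for small $h$,
$$q_1=\frac{\nu_3^2-\nu_2\nu_4}{\nu_2^2-\nu_1\nu_3}<0.$$
Hence $v^3+q_2v^2+q_1v$ has three distinct real roots tending to $0$. Consequently, $Q=\sum_kq_k(u-1)^k(u+1)^{3-k}$ has three distinct real roots tending to $1$.

Take these roots as nodes, and choose the weights to reproduce $\mu_0,\mu_1,\mu_2$. By (5), $L$ vanishes on $Q$ and $uQ$, so $\mu_3$ and $\mu_4$ are reproduced as well. Finally, $\sum_ia_iu_i^2Q(u_i)=0$ gives $\mu_5\to8$. □

### 3.2. One Knot: An Upper Envelope

Suppose a polynomial segment $p$ is followed by one knot and then by a segment $q$ with two prescribed values:
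$$q=p+a(x-t)^d,\qquad q(1)=-1,\qquad q(2)=-2^d. \tag{6}$$
For $p=0$, one solution is $(a,t)=(-1,0)$.

**Lemma 2.** *There are convex open neighborhoods $N_0$ of $0$ and $N_1$ of $1$ in $\mathcal P$, an open neighborhood $U\subset\mathbb R\times(-\frac12,\frac12)$ of $(-1,0)$, an open interval $J\subset(2,4)$, a polynomial $\ell(x)=x-\theta$ and a number $S_0>0$ with the following properties.*

(a) *For $p\in N_0$, exactly one $(a,t)\in U$ solves (6). The resulting polynomial $q=G(p)$ depends smoothly on $p$, and $G(0)=-x^d$.*

(b) *If $p,\,p+v\in N_0$ and $v$ is a non-negative combination of elements of $N_1$, then $G(p+v)\ge G(p)$ on $J$.*

(c) *For each $S\in[-S_0,S_0]$, we have $S\ell\in N_0$, and there is a point $\xi(S)\in J$ at which $G(S\ell)>G(S'\ell)$ for all $S'\in[-S_0,S_0]\setminus\{S\}$.*

*Proof.* The functions $x^d$ and $x^{d-1}$ are linearly independent on $\{1,2\}$, so the implicit function theorem gives (a). The derivative $D$ of $G$ at $0$ maps $v$ to the unique polynomial in $v+\operatorname{span}\{x^{d-1},x^d\}$ which vanishes at $1$ and $2$.

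The polynomial $D1$ has at most three terms. By Descartes' rule of signs, $1$ and $2$ are its only positive zeros, and they are simple. As $(D1)(0)=1$, we obtain $(D1)(3)>0$. By continuity, we can choose $N_0$, $N_1$ and $J\ni3$ so that the derivative of $G$ at every $p\in N_0$, in every direction from $N_1$, is positive on $J$. Integrating along the segment from $p$ to $p+v$ gives (b).

Choose $\theta$ so that $(D\ell)(3)=0$. The non-zero polynomial $D\ell$ has at most four terms and vanishes at $1,2,3$. By Descartes' rule, these zeros are simple and all four coefficients are non-zero.

Let $g(S,x)=G(S\ell)(x)=S\ell(x)+a(S)(x-t(S))^d$. Then $g_S(0,\cdot)=D\ell$. Its coefficient of $x^{d-1}$ is $d\,t'(0)$, so $t'(0)\ne0$. Next, $g_{SS}(0,x)$ is $x^{d-2}$ times a quadratic which has constant term $-d(d-1)t'(0)^2$ and vanishes at $1$ and $2$. Thus,
$$g_{SS}(0,x)=-\tfrac12d(d-1)\,t'(0)^2\,x^{d-2}(x-1)(x-2).$$
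In summary, $g_S=0$, $g_{Sx}\ne0$ and $g_{SS}<0$ at $(0,3)$. Shrink $J$ and choose $S_0$ so that $S\ell\in N_0$ and $g_{SS}<0$ on $[-S_0,S_0]\times J$. After reducing $S_0$ further, the implicit function theorem gives $\xi(S)\in J$ with $g_S(S,\xi(S))=0$. Strict concavity in $S$ yields (c). □

### 3.3. The Limit Model

The limit model is specified by *sites* $\tau_1<\dots<\tau_r<-2$ and constants $A_j\ne0$ and $\beta_j$. Its *regions* are
$$R_0=(-\infty,\tau_1),\quad R_j=(\tau_j,\tau_{j+1})\ \ (0<j<r),\quad R_r=(\tau_r,-\tfrac12),\quad R_{r+1}=(\tfrac12,\infty).$$
A *chain* is a tuple $(w_0,\dots,w_{r+1})$ of polynomials in $\mathcal P$ such that, for some reals $\delta_{j,k}$,
$$w_j-w_{j-1}=A_j\sum_{k=0}^5\delta_{j,k}\,\psi_k(x-\tau_j)\qquad\forall j=1,\dots,r \tag{7a}$$
$$\delta_{j,5}\in\{-8,8\},\qquad \delta_{j,4}\ge\beta_j\delta_{j,5}\qquad\forall j=1,\dots,r \tag{7b}$$
$$w_{r+1}-w_r=a(x-t)^d\qquad\text{for some }(a,t)\in U. \tag{7c}$$
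The chain is *tight* if all inequalities in (7b) hold with equality.

A *gate* is a point $x$ in some region $R_j$ together with a compact interval $[\underline Y,\overline Y]$. A chain *passes* the gate if $w_j(x)\in[\underline Y,\overline Y]$. A *grid* is a set of $(B-1)(d+1)$ points, split from left to right into $B-1$ *groups* of $d+1$ points.

**Lemma 3.** *There are sites, constants and finitely many gates at distinct points, including $2^r$ gates at points $\xi_\sigma$, $\sigma\in\{-1,1\}^r$, with the following properties.*

(a) *No chain passes all gates.*

(b) *For each $\sigma$, some tight chain $w^\sigma$ passes all gates except the one at $\xi_\sigma$.*

(c) *Each region contains a grid of gates. If $p\in\mathcal P$ passes one group of the grid in $R_r$ and $q\in\mathcal P$ passes one group of the grid in $R_{r+1}$, then $q-p$ has degree $d$, and $q-p=a(x-t)^d$ implies $(a,t)\in U$.*

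*Proof.* *Step 1: Gates around the last knot.* Fix grids $\Gamma\subset[-2,-1]$ and $\Gamma'\subset[4,5]$, and impose
$$|w_r|\le\gamma\ \text{ on }\Gamma,\qquad |w_{r+1}+x^d|\le\gamma\ \text{ on }\Gamma',\qquad w_{r+1}(1)=-1,\qquad w_{r+1}(2)=-2^d. \tag{8}$$
The maximum modulus on a group is a norm on $\mathcal P$. Hence, for small $\gamma>0$, the second statement of (c) holds and (8) implies $w_r\in N_0$.

The numbers $S_\sigma=\kappa\sum_j\sigma_j2^{-j}$ are distinct for $\kappa>0$. Fix $\kappa\in(0,S_0]$ so small that each pair $(S_\sigma\ell,G(S_\sigma\ell))$ satisfies the inequalities in (8) strictly. Let $\xi_\sigma=\xi(S_\sigma)$. These points are distinct by Lemma 2(c).

*Step 2: Gates between the sites.* For the moment, let $\tau_j=j$ and choose four points in each interval $(j,j+1)$, $j=1,\dots,r$. Require that $w_0=0$ and that $w_j$ vanishes at the four points in $(j,j+1)$.

The terms with $k\le3$ in (7a) range over $(x-\tau_j)^{d-3}$ times all polynomials of degree at most three. Thus, for arbitrary values of all $\delta_{j,4}$ and $\delta_{j,5}$, these requirements determine $w_1,\dots,w_r$ successively, uniquely and linearly. We can write
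$$w_r=\sum_{j=1}^rA_j\,(\delta_{j,4}V_j+\delta_{j,5}Z_j), \tag{9}$$
where $V_j,Z_j\in\mathcal P$ depend only on the sites and the chosen points.

We claim that $V_j$ and $Z_j$ are linearly independent. Let $\delta_{i,4}=\delta_{i,5}=0$ for all $i\ne j$, and suppose $w_r=0$. We have $w_i=0$ for $i<j$. If $i>j$ and $w_i=0$, then $w_{i-1}$ has a zero of order at least $d-3$ at $\tau_i$ and four further zeros, so $w_{i-1}=0$. Hence $w_j=w_{j-1}=0$, which gives $\delta_{j,4}=\delta_{j,5}=0$ and proves the claim.

The Wronskian $V_jZ_j'-V_j'Z_j$ is therefore a non-zero polynomial. Fix $x_0>r+1$ at which no $V_j$ and none of these Wronskians vanishes.

*Step 3: Aligning the decisions.* Move the sites and the chosen points by $x\mapsto\theta+\Lambda(x-x_0)$. For large $\Lambda$, all of them lie to the left of $-2$. The new $V_j$ and $Z_j$ are non-zero multiples of the old ones evaluated at $x_0+(x-\theta)/\Lambda$. With the new polynomials, let
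$$\beta_j=-Z_j(\theta)/V_j(\theta),\qquad F_j=Z_j+\beta_jV_j.$$
By the choice of $x_0$, the zero of $F_j$ at $\theta$ is simple. Define $A_j$ by $A_jV_j(\theta)>0$ and $8|A_jF_j'(\theta)|=\kappa2^{-j}$, and set
$$b_j=\kappa2^{-j}F_j/F_j'(\theta),\qquad v_j=V_j/V_j(\theta).$$
The $j$th term of (9) equals $\delta_{j,5}A_jF_j+(\delta_{j,4}-\beta_j\delta_{j,5})A_jV_j$. Under (7b), the possible polynomials $w_r$ are thus exactly
$$w_r=p_\sigma+\sum_{j=1}^rc_jv_j,\qquad p_\sigma=\sum_{j=1}^r\sigma_jb_j,\qquad \sigma\in\{-1,1\}^r,\quad c_j\ge0, \tag{10}$$
and $c_1=\dots=c_r=0$ corresponds to equality in (7b).

Taylor expansion at $x_0$ shows that $v_j\to1$ and $b_j\to\kappa2^{-j}\ell$ in $\mathcal P$ as $\Lambda\to\infty$. Hence $p_\sigma\to S_\sigma\ell$. Fix $\Lambda$ so large that all $v_j\in N_1$, all $p_\sigma\in N_0$, all pairs $(p_\sigma,G(p_\sigma))$ satisfy (8), and there are numbers $\overline Y_\sigma$ with
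$$\max_{\sigma'\ne\sigma}G(p_{\sigma'})(\xi_\sigma)<\overline Y_\sigma<G(p_\sigma)(\xi_\sigma). \tag{11}$$
The last requirement can be met by Lemma 2(c). Let $w^\sigma$ be the tight chain given by (10) with $w_r=p_\sigma$ and $w_{r+1}=G(p_\sigma)$.

*Step 4: The complete set of gates.* We take

- the gates (8);
- gates $[0,0]$ on a grid in $R_0$ and at the four chosen points of each of $R_1,\dots,R_r$;
- gates $[-M,M]$ on a grid of further points in each of $R_1,\dots,R_{r-1}$;
- the gate $[-M,\overline Y_\sigma]$ at each $\xi_\sigma$.

For large $M$, (b) follows from (11), and (c) holds by construction. A chain passing all gates has $w_r\in N_0$ of the form (10) for some $\sigma$. By Lemma 2(a), it has $w_{r+1}=G(w_r)$. Lemma 2(b) and (11) then give
$$w_{r+1}(\xi_\sigma)\ge G(p_\sigma)(\xi_\sigma)>\overline Y_\sigma,$$
a contradiction. This proves (a). □

### 3.4. From the Limit Model to Splines

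For $h>0$, define polynomials $\varphi_0,\dots,\varphi_{r+1}$ by
$$\varphi_0=0,\qquad \varphi_j=\varphi_{j-1}+A_j\sum_{k=0}^4h^k\bar\mu_k\,\psi_k(x-\tau_j)\quad(1\le j\le r),\qquad\varphi_{r+1}=\varphi_r,$$
where $\bar\mu_k$ is given by (2) with $\beta=\beta_j$. For $\rho>0$, a gate $[\underline Y,\overline Y]$ at $x\in R_j$ yields two constraints on a spline $s$:
$$s(x)\le\varphi_j(x)+h^5(\overline Y+\rho),\qquad s(x+h)\ge\varphi_j(x+h)+h^5(\underline Y-\rho). \tag{12}$$
For small $h$, all these constraints are located at distinct points.

**Lemma 4.** *There is a $\rho>0$ such that the following holds for all small $h>0$. No $s\in\mathcal S^d_B$ satisfies all constraints (12). For each $\sigma$, some $s_\sigma\in\mathcal S^d_B$ strictly satisfies all of them except possibly the two from the gate at $\xi_\sigma$.*

*Proof.* We first construct $s_\sigma$ for an arbitrary $\rho>0$. For each site of the tight chain $w^\sigma$, Lemma 1(b) provides weights $a_{j,i}$ and nodes $u_{j,i}$ whose scaled deviations converge to $\delta_{j,0},\dots,\delta_{j,5}$. With $(a,t)$ from (7c), let
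$$s_\sigma(x)=\sum_{j=1}^rA_j\sum_{i=1}^3a_{j,i}(x-\tau_j-hu_{j,i})_+^d+h^5a(x-t)_+^d.$$
This spline has at most $3r+1=B-2$ knots, and the knots of cluster $j$ tend to $\tau_j$. For small $h$, it therefore equals a single polynomial $P_j$ near all gates in $R_j$. By (1) and Lemma 1, $h^{-5}(P_j-\varphi_j)\to w_j^\sigma$. Lemma 3(b) gives the second statement.

Suppose the first statement fails for every $\rho$. Then there is a sequence $(h,\rho)\to(0,0)$ with splines $s$ satisfying all constraints (12). We pass to subsequences without further mention. By the intermediate value theorem, each gate at $x\in R_j$ has a point $x_h\in[x,x+h]$ with
$$h^{-5}(s-\varphi_j)(x_h)\in[\underline Y-\rho,\overline Y+\rho]. \tag{13}$$

Consider the intervals spanned by the $B-1$ groups of the grid in $R_j$, each extended by $h$ to the right. They are disjoint for small $h$, so one of them contains no knot. We may assume that it always belongs to the same group. Call this interval $K_j$, and let $P_j$ be the polynomial which equals $s$ on it.

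By (13), $W_j=h^{-5}(P_j-\varphi_j)$ is bounded at $d+1$ points with distinct limits. We may thus assume $W_j\to w_j$ in $\mathcal P$. The limit $w_j$ passes the gates of this group.

Next, we count knots. The difference $P_j-P_{j-1}$ is the sum of the terms $a_i(x-t_i)^d$ over the knots between $K_{j-1}$ and $K_j$. Let $1\le j\le r$, and suppose there are at most three such knots along a subsequence. Write them as $\tau_j+hu_i$, divide their coefficients by $A_j$, and add zero weights if necessary. By (1) and (2),
$$W_j-W_{j-1}=A_j\sum_{k=0}^d\delta_k\,\psi_k(x-\tau_j). \tag{14}$$
The $\delta_k$ converge, so Lemma 1(a) shows that all three weights are non-zero. Hence, for small $h$, at least three knots lie between $K_{j-1}$ and $K_j$. By Lemma 3(c), $w_{r+1}\ne w_r$, so at least one knot lies between $K_r$ and $K_{r+1}$. As only $3r+1$ knots are available, these counts are exact and there are no other knots.

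Lemma 1(a) now applies to (14) for each $j\le r$. It shows that the three knots tend to $\tau_j$ and that the limits satisfy (7a) and (7b). Further, $W_{r+1}-W_r=a_h(x-t_h)^d$, where $t_h$ is the last knot. The limit has degree $d$, so the two leading coefficients show that $(a_h,t_h)$ converges. Its limit lies in $U$ by Lemma 3(c). Thus, $(w_0,\dots,w_{r+1})$ is a chain.

No knot has its limit in a region. Hence $s=P_j$ near every gate in $R_j$ for small $h$. By (13), the chain passes all gates, contradicting Lemma 3(a). □

### 3.5. The Complete Construction

It remains to turn the one-sided constraints (12) into a single function to be fit.

**Theorem 1.** *Let $d\ge5$, let $B\ge6$ be divisible by three, and let $\underline X<\overline X$. There are a polynomial $f$ and an $\varepsilon>0$ such that every sample $\mathcal I\subset[\underline X,\overline X]$ with fewer than $2^{B/3-1}$ points satisfies*
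$$e(\mathcal I)\le E-\varepsilon.$$
*The same holds for all continuous functions in a uniform neighborhood of $f$.*

*Proof.* Let $r=B/3-1$, and fix $\rho$, $h$ and the splines $s_\sigma$ from Lemma 4. The set $\mathcal S^d_B$ is invariant under increasing affine changes of $x$. We may therefore assume that all points in (12) lie in $(\underline X,\overline X)$.

Each constraint has the form $s(x)\le c$ or $s(x)\ge c$. Choose pairwise disjoint closed intervals in the domain, centered at these points. Make them so short that whenever $s_\sigma$ strictly satisfies a constraint, the same strict inequality with the same $c$ holds on the whole interval.

Let $\eta$ exceed all values $|c|$ and all norms $\|s_\sigma\|_\infty$. Define a continuous PWL function $f_0$ as follows. It is zero outside the intervals and affine on each half of each interval. At the center, its value is $c-\eta$ for a constraint $s(x)\le c$, and $c+\eta$ for a constraint $s(x)\ge c$.

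A spline with $\|s-f_0\|_\infty\le\eta$ would satisfy all constraints (12). Hence $E\ge\eta$ for $f_0$.

Let $\Omega_\sigma$ be the union of the interiors of the two intervals which belong to the gate at $\xi_\sigma$. On the interval of any other constraint $s(x)\le c$, we have $c-\eta\le f_0\le0$ and $s_\sigma<c$. Therefore,
$$s_\sigma-f_0<\eta\qquad\text{and}\qquad f_0-s_\sigma\le|s_\sigma|<\eta.$$
Constraints $s(x)\ge c$ are symmetric, and $|s_\sigma-f_0|<\eta$ wherever $f_0=0$. By compactness, there is an $\varepsilon>0$ such that $|s_\sigma-f_0|\le\eta-3\varepsilon$ outside $\Omega_\sigma$, for all $\sigma$.

The $2^r$ sets $\Omega_\sigma$ are disjoint. A sample with fewer than $2^r$ points misses one of them, so $e(\mathcal I)\le\eta-3\varepsilon\le E-3\varepsilon$ for $f_0$. For every continuous $f$ with $\|f-f_0\|_\infty<\varepsilon$, a gap of at least $\varepsilon$ remains. This open ball contains a polynomial by the Weierstrass theorem. □

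The refinement rule used by Rebennack and Krasko (2020) adds at most two points per segment in each iteration. For all rules of this kind, we obtain

**Corollary 1.** *For $d$, $B$, $f$ and $\varepsilon$ as in Theorem 1, a discretization method with tolerance at most $\varepsilon$ cannot stop with fewer than $2^{B/3-1}$ points. If it starts with $I_0$ points and adds at most $2(B-1)$ points per refinement, it needs at least $(2^{B/3-1}-I_0)/(2B-2)$ refinements.* □

**Remark 1.** The proof also applies to discrete data. The values of $f_0$ at the points in (12) form a finite data set with optimal error at least $\eta$. Every subset of fewer than $2^{B/3-1}$ points can be fit with error at most $\eta-3\varepsilon$. In other words, the Helly number of the fitting problem is at least $2^{B/3-1}$. □

## 4. Fitting Piecewise Linear Functions

In this section, $d=1$. We show that the parameter count gives the correct sample size here.

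### 4.1. Fitting Intervals

Let $X_1<\dots<X_I$ with $I\ge2$, and let intervals $[\underline Y_i,\overline Y_i]$ be given. A continuous function on $[X_1,X_I]$ *fits* if its value at each $X_i$ lies in the corresponding interval. A *secant* of a function is a line through two distinct points of its graph.

Indices $i<j<k$ form a *convex triple* if $(X_i,\underline Y_i)$ and $(X_k,\underline Y_k)$ lie strictly above some line through $(X_j,\overline Y_j)$. A fitting PWL function then has a knot with increasing slope in the *span* $(X_i,X_k)$. *Concave triples* are defined symmetrically. A family of triples is *independent* if triples of the same type have disjoint spans. Thus, $n$ independent triples force $n$ knots.

The next construction uses known ideas. It starts from the taut string (see Davies and Kovac 2001), keeps its inflection edges and treats the convex parts greedily, as in the minimum-link algorithm of Ghosh (1991). Debarre et al. (2020) count knots in a similar way for exact interpolation. What we need in addition are the shared points and the secant property.

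**Lemma 5.** *Let $g$ be any fitting function. There are an $n\ge0$, a fitting PWL function $q$ with at most $n$ knots, and independent triples $T_1,\dots,T_n$, such that consecutive triples share an index and the line of each segment of $q$ is a limit of secants of $g$.*

*Proof.* First, suppose that some line fits. Take $n=0$, and let $q$ be a fitting line minimizing $\sum_i|g(X_i)-q(X_i)|$. If $q$ is not a limit of secants, then $g-q$ has at most one zero, and it changes sign there if the zero is interior. Some affine function then has the same sign as $g-q$ everywhere. Adding a small positive multiple of it to $q$ gives a closer fitting line, a contradiction.

Now suppose that no line fits. Let $s$ be the PWL interpolant of a minimizer of $\sum_i(y_{i+1}-y_i)^2/(X_{i+1}-X_i)$ subject to $y_i\in[\underline Y_i,\overline Y_i]$. By first-order optimality, $s(X_i)=\overline Y_i$ where the slope increases and $s(X_i)=\underline Y_i$ where it decreases.

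Split the knots of $s$ into maximal *runs* of the same type. The *range* of a run extends from the last knot of the preceding run, or $X_1$, to the first knot of the following run, or $X_I$. Consecutive ranges share one segment of $s$. Ranges of the same type have disjoint interiors.

Consider a run with $s$ convex on its range; the concave case is symmetric. Let $c^-<c^+$ be the extreme slopes on the range. For $c\in[c^-,c^+]$, the supporting line $\ell_c$ with slope $c$ passes through a knot of the run. As $\ell_c(x)$ is concave and continuous in $c$, each $X_i$ in the range defines a closed interval
$$C_i=\{c\in[c^-,c^+]:\ell_c(X_i)\ge\underline Y_i\}.$$
It contains a slope of $s$ at $X_i$. If a run precedes, the first point of the range has $C_i=\{c^-\}$. If a run follows, the last point has $C_i=\{c^+\}$.

Let $C_{i_0}$ have the smallest right endpoint, $c_0$. Among the intervals entirely to the right of $c_k$, let $C_{i_{k+1}}$ have the smallest right endpoint, $c_{k+1}$. This process ends at some index $m$. If $m\ge1$, replace $C_{i_m}$ by an interval with the largest left endpoint, and $c_m$ by this endpoint. If a run follows, use the last point of the range for this replacement.

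Every $C_i$ contains one of $c_0,\dots,c_m$. Hence $\max_k\ell_{c_k}$, which is at most $s$, fits on the range. It has at most $m$ knots and agrees with $s$ on the shared segments. These functions therefore combine to a fitting function $q$ with at most $n$ knots, where $n$ is the sum of the values $m$ over all runs. We have $n\ge1$, and only the first and the last run can have $m=0$.

For $k<m$, take $c$ in the open gap between $C_{i_k}$ and $C_{i_{k+1}}$. Let $X_j$ be a knot of the run on $\ell_c$. The lower endpoints at $i_k$ and $i_{k+1}$ lie strictly above $\ell_c$, so neither index equals $j$. Monotonicity of the slopes of $s$ gives $i_k<j<i_{k+1}$. This is a convex triple.

The $n$ triples from all runs are independent, and consecutive triples within a run share an index. If a run precedes, choose $c$ close to $c_0=c^-$ for the first triple. Then $X_j$ is the first knot of the run. This is also the last point of the last triple of the preceding run, if that run has a triple.

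Finally, $g-\ell_c$ is positive, non-positive and positive on the triple. Small upward shifts of $\ell_c$ are thus secants of $g$. If $m\ge1$, each $c_k$ is an endpoint of a gap, so $\ell_{c_k}$ is a limit of secants. If $m=0$, the single line of the run is shared with a neighboring run which has $m\ge1$. □

In particular, no fitting PWL function has fewer knots than $q$.

### 4.2. Safe Bounds on Slope and Intercept

Goldberg et al. (2014) bound slopes and intercepts by their extreme values among the lines through two data points. Lemma 5 shows that this choice does not change the optimal value. Related structural results are given by Cromme and Kunath (2017) and Ploussard et al. (2025).

**Theorem 2.** *Let $d=1$ and $B\ge2$.*

(a) *For data $(X_i,Y_i)$ with $X_1<\dots<X_I$, $I\ge2$, and any $p\in\mathcal S^1_B$, there is a $q\in\mathcal S^1_B$ with $|q(X_i)-Y_i|\le|p(X_i)-Y_i|$ for all $i$, whose slopes and intercepts lie between the extreme values for lines through two data points.*

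(b) *Let $f$ be Lipschitz, and let $[\underline C,\overline C]$ and $[\underline D,\overline D]$ contain the slopes and intercepts of all secants of $f$. Then some $q\in\mathcal S^1_B$ within these bounds attains $E$.*

*Proof.* (a) Apply Lemma 5 to the intervals with endpoints $Y_i$ and $p(X_i)$, where $g$ is the PWL interpolant of the data. It remains to bound the secants of $g$. If both defining points lie on one segment, the secant passes through two data points. Otherwise, its slope and intercept vary monotonically as one of the points moves along its segment. Moving first one point and then, if necessary, the other shows that the extreme values are attained at data points.

(b) Let $e^*=\sup_{\mathcal I}e(\mathcal I)\le E$. Take $I$ equidistant points from $\underline X$ to $\overline X$, with intervals of radius $e^*+1/I$ around the values of $f$. Some element of $\mathcal S^1_B$ fits, so Lemma 5 with $g=f$ gives a fitting $q_I\in\mathcal S^1_B$ within the bounds.

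Along a subsequence, the breakpoints, slopes and intercepts converge. As the $q_I$ are uniformly Lipschitz, they converge uniformly to some $q\in\mathcal S^1_B$ within the bounds. It satisfies $\|q-f\|_\infty\le e^*\le E$. □

Part (a) covers the sum of absolute differences, the sum of squared differences and the maximum difference. The proof of (b) also gives
$$E=\sup_{\mathcal I}e(\mathcal I) \tag{15}$$
for Lipschitz $f$. Uniform approximation extends (15) to all continuous $f$.

### 4.3. The Minimal Sample Size

**Theorem 3.** *Let $d=1$ and $B\ge2$. Every continuous $f$ has an exact sample with at most $2B-1$ points. If $f$ is strictly convex, then $e(\mathcal I)=0<E$ for every sample with at most $2B-2$ points.*

*Proof.* If $E=0$, every sample is exact. Otherwise, let $0<\eta<E$. By (15), some sample has $e(\mathcal I)>\eta$. Apply Lemma 5 to the intervals $[f(X_i)-\eta,f(X_i)+\eta]$. No element of $\mathcal S^1_B$ fits, so $n\ge B-1$. The triples $T_1,\dots,T_{B-1}$ use at most $3+2(B-2)=2B-1$ points.

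For $a<b<c$, let
$$\Delta(a,b,c)=\frac12\left(\frac{c-b}{c-a}f(a)+\frac{b-a}{c-a}f(c)-f(b)\right).$$
These points form a convex triple exactly if $\Delta>\eta$, and a concave triple exactly if $\Delta<-\eta$.

Let $\eta\uparrow E$ along a sequence for which the types of the $B-1$ triples are fixed and their points converge. The three points of a triple have distinct limits, because otherwise $\Delta\to0$. The limits form a sample $\mathcal I^*$ with at most $2B-1$ points. It contains $B-1$ triples with $|\Delta|\ge E$, and those of the same type have disjoint spans. These triples force $B-1$ knots for every error less than $E$. Hence $e(\mathcal I^*)=E$.

Now let $f$ be strictly convex. Any $B-1$ triples with disjoint spans have $\Delta>0$, so $E>0$. Extend the given sample to exactly $2B-2$ points and split it into consecutive pairs. The maximum of the $B-1$ secants through these pairs belongs to $\mathcal S^1_B$ and interpolates $f$ on the sample. □

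**Remark 2.** The sample $\mathcal I^*$ remains exact when the bounds of Theorem 2(b) are imposed, since they cannot decrease $e(\mathcal I^*)$ and do not change $E$. Theorem 3 concerns the lower bound only. It does not assert that every optimal fit to $\mathcal I^*$ is optimal on the whole domain. □

## 5. Conclusions

For PWL functions, the lower bound in the method of Rebennack and Krasko (2020) can be made exact with $2B-1$ points, and in general with no fewer. For splines of degree $d\ge5$ with $d-1$ continuous derivatives and $B\ge6$ divisible by three, at least $2^{B/3-1}$ points can be necessary, although the number of parameters is linear in $B$. The obstruction lies in the relaxation itself, so neither a better discrete model nor a better refinement strategy removes it.

Two questions are not settled here. First, our binary decision appears in the fifth moment of a knot cluster, so the construction does not cover degrees two, three and four. Second, the tolerance in Theorem 1 comes from limit arguments, and we do not estimate how fast it decreases with $B$.

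## References

Braess, D. 1986. *Nonlinear Approximation Theory*. Springer.

Cheney, E. W. 1966. *Introduction to Approximation Theory*. McGraw-Hill.

Cromme, L. J., J. Kunath. 2017. Discrete approximation by first-degree splines with free knots. arXiv:1704.05668.

Davies, P. L., A. Kovac. 2001. Local extremes, runs, strings and multiresolution. *The Annals of Statistics* **29** 1–65.

Debarre, T., Q. Denoyelle, M. Unser, J. Fageot. 2020. Sparsest piecewise-linear regression of one-dimensional data. arXiv:2003.10112.

Duguet, A., S. U. Ngueveu, F. Lamothe. 2026. On the minimum number of linear pieces required to approximate nonlinear functions under an accuracy constraint. arXiv:2609.28794.

Ghosh, S. K. 1991. Computing the visibility polygon from a convex set and related problems. *Journal of Algorithms* **12** 75–95.

Goldberg, N., Y. Kim, S. Leyffer, T. D. Veselka. 2014. Adaptively refined dynamic program for linear spline regression. *Computational Optimization and Applications* **58** 523–541.

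Imai, H., M. Iri. 1986. An optimal algorithm for approximating a piecewise linear function. *Journal of Information Processing* **9** 159–162.

Kong, L., C. T. Maravelias. 2020. On the derivation of continuous piecewise linear approximating functions. *INFORMS Journal on Computing* **32** 531–546.

Nürnberger, G. 1989. *Approximation by Spline Functions*. Springer.

Peiris, V., D. K. Pham, N. Sukhorukova. 2024. Best free knot linear spline approximation and its application to neural networks. arXiv:2404.00008.

Ploussard, Q., X. Li, M. Pavičević. 2025. Tightening the difference-of-convex formulation for the piecewise linear approximation in general dimensions. *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2025.0074.

Rebennack, S., J. Kallrath. 2015. Continuous piecewise linear delta-approximations for univariate functions: Computing minimal breakpoint systems. *Journal of Optimization Theory and Applications* **167** 617–643.

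Rebennack, S., V. Krasko. 2020. Piecewise linear function fitting via mixed-integer linear programming. *INFORMS Journal on Computing* **32** 507–530.

Reznick, B. 2013. On the length of binary forms. *Quadratic and Higher Degree Forms*. Springer, 207–232.

Schumaker, L. 1968. Uniform approximation by Chebyshev spline functions. II: Free knots. *SIAM Journal on Numerical Analysis* **5** 647–656.

Sukhorukova, N., J. Ugon. 2017. Characterization theorem for best polynomial spline approximation with free knots. *Transactions of the American Mathematical Society* **369** 6389–6405.

Warwicker, J. A., S. Rebennack. 2024. Efficient continuous piecewise linear regression for linearising univariate non-linear functions. *IISE Transactions*, doi:10.1080/24725854.2023.2299809.
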